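# Exact Error and Loss of Lock in Rank-Two Tracking of a High-Dimensional Brownian Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well rank-two multiplicative updates track a moving rotation. The target is an isotropic Brownian motion on $SO(n)$ with mean squared Frobenius displacement $\gamma$ per step. Each step reveals the image of one uniformly random unit vector, in isotropic Gaussian noise of mean squared length $\sigma^2$. The dimension tends to infinity with $\gamma$ and $\sigma$ fixed. For the update of Arora and Sethares, with its step size normalized to a constant gain in $(0,1)$, the error converges from every start to an explicit limit.

For $\sigma>0$ there is a sharp threshold. If $\gamma(1+\sigma^2)<2$, a suitable gain and an exact start keep all error angles below $\pi$ for $\exp(n^{\Omega(1)})$ steps. If $\gamma(1+\sigma^2)>2$, no step-size rule keeps them bounded away from $\pi$ for more than $O(n)$ steps. Also for $\sigma>0$, no step-size rule sustains a smaller error than the best constant gain, and this error is optimal among all causal estimators to first order as $\gamma\to0$.

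## 1 Introduction

Estimating a rotation from corresponding points is a basic task in navigation, computer vision and signal processing. The batch problem is solved by a singular value decomposition [11]. The online problem was posed by Smith and Warmuth [12], and Hazan, Kale and Warmuth [6] found the optimal order of regret against a fixed rotation.

A main reason to work online is that the rotation moves. Arora [1] proposed a multiplicative update for this purpose. Arora and Sethares [2] reduced it to a rank-two formula and showed that its Frobenius error does not increase when the target is fixed and the observations are exact. That leaves open how large the error is on a moving target, and how fast a target can be followed.

For $n=2$ the update is a phase-locked loop, whose steady state and cycle slips are classical [14]. For $n=3$ it is related to the complementary filter [7]. High-dimensional limits are known for online estimation of subspaces of fixed rank [16], where finitely many overlaps describe the state. The error of a rotation instead has about $n/2$ interacting angles.

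This paper solves their limiting dynamics for Brownian drift, uniform inputs and Gaussian noise. Write $e_r=e^{-\gamma r^2/8}$ and

$$c(a,r)=re_r-\frac{1-e_r}{2a}-\frac a2\Big[(1+\sigma^2)(1-e_r)+\sigma^2r^2e_r\Big],\qquad c_a=\max_{0\le r\le1}c(a,r). \tag{1}$$

The first main result is that the normalized squared error at gain $a\in(0,1)$ converges to $2-2c_a$. The second is that the limiting angles are bounded away from $\pi$ when

$$8a(1-a\sigma^2)>\gamma(1+a)^2, \tag{2}$$

and reach $\pi$ when the inequality is reversed. We call these regimes *locked* and *unlocked*. In the unlocked regime, some directions are predicted almost exactly backwards.

Optimizing (2) over the gain gives the threshold $\gamma(1+\sigma^2)=2$. For $\sigma>0$, adaptive step sizes improve neither this threshold nor the best sustainable error. For $\sigma\ge1$, no estimator of any kind improves the threshold by more than an absolute factor. The exact Bayes error at fixed $\gamma$ is not determined here.

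Several ingredients have precedents. The drift term in our limit equation is that of Biane's free unitary Brownian motion [4]. For small gain and large noise, (1) reduces to the mean trace in the model of Gross, Witten and Wadia [5, 15], which has a similar transition. Cayley coordinates are used in the spirit of Neretin [8]. The bounds for general estimators adapt the posterior Cramér–Rao recursion [13] and the second-moment method for spiked models [9].

## 2 Online Algorithm

Fix $\gamma>0$ and $\sigma\ge0$, and put $\nu=1+\sigma^2$. Let $B(s)$ be a skew-symmetric matrix whose upper entries are independent Brownian motions of variance $\gamma s/n$. Thus

$$dB\,X\,dB=\frac\gamma n\big(X^T-\operatorname{tr}(X)I\big)\,ds. \tag{3}$$

The target solves the Stratonovich equation $dR=R\circ dB$, and $R_t=R(t/n)$. In particular, $\mathbb E\|R_{t+1}-R_t\|_F^2\to\gamma$.

At instance $t$ the learner receives $x_t$, uniform on the unit sphere, and

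$$y_t=R_t(x_t+\sigma\xi_t),\qquad \xi_t\sim N(0,I/n).$$

The inputs, the noise and $B$ are independent. With the prediction $\hat y_t=\hat R_tx_t$, the update of [1, 2] can be written as

$$\hat R_{t+1}=\exp\big(2\eta_t(y_t\hat y_t^T-\hat y_ty_t^T)\big)\hat R_t. \tag{4}$$

Call (4) a *plane tracker* when the real step size $\eta_t$ may depend on anything up to instance $t$, including $(x_t,y_t)$ and the target itself.

We parametrize the same correction by two reflections:

$$\hat R_{t+1}=\Big(I-\frac{2hh^T}{|h|^2}\Big)\big(I-2\hat y_t\hat y_t^T\big)\hat R_t,\qquad h=\hat y_t+ay_t. \tag{5}$$

This turns $\hat y_t$ towards $y_t$ through twice the angle between $\hat y_t$ and $h$, at a cost of $O(n^2)$ operations. As the *gain* $a$ ranges over $\mathbb R\cup\{\infty\}$, with $h=y_t$ at infinity, it produces every rotation of their plane. A constant gain corresponds to a normalized step size $\eta_t=a+O(a^2)$.

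The error matrix is $A_t=R_t^T\hat R_t$. Extend it by $A(s)=R(s)^T\hat R_{t+1}$ for $t<ns\le t+1$. Between observations, $dA=-dB\circ A$. At an observation, $A$ becomes $QA$, where $Q$ is the product of reflections in (5) with $(\hat y_t,y_t)$ replaced by $(Ax,z)$ and $z=x+\sigma\xi$.

Let $\mu$ be the empirical distribution of the eigenangles of $A$, which is symmetric. Let $\Theta\in[0,\pi]$ be the largest absolute eigenangle. With $\tau=\frac1n\operatorname{tr}$ and $c=\tau(A)$, the error is

$$\tfrac1n\|\hat R-R\|_F^2=2-2c.$$

## 3 Spectral dynamics of updates

For $-1<w<1$, define

$$U(w)=\tfrac1n\log\det(I+wA),\qquad p=2U'(w),\qquad H=1-wp,\qquad q=w(1+H).$$

These are integrals against $\mu$, so they make sense for any symmetric probability measure on the circle. The function $U$ determines $\mu$. Direct calculation gives

$$H=\int\frac{1-w^2}{1+2w\cos\theta+w^2}\,d\mu>0,\qquad pq=1-H^2,\qquad p+q=2\int\frac{\cos\theta+r}{1+r\cos\theta}\,d\mu, \tag{6}$$

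where $r=2w/(1+w^2)$. Hence $|p+q|\le2$, and $p+q\ge2c$ for $w\ge0$. At $w=0$ we have $(p,q)=(2c,0)$. Set

$$D_a(p,q)=1+a^2\nu+a(p+q)-a^2\sigma^2pq=1+a^2+a(p+q)+a^2\sigma^2H^2.$$

In this section, either the gain is a constant in $(0,1)$, or $\sigma>0$ and the plane tracker is arbitrary.

**Lemma 3.1.** *For fixed $w\in(-1,1)$,*

$$\log\frac{\det(I+wQA)}{\det(I+wA)}=\log\frac{D_a(p,q)}{D_a(2c,0)}+o(1).$$

*The error tends to zero in $L^1$, uniformly in $A$ and in the step-size rule.*

*Proof.* Let $E=[Ax,\ z]$. Expanding the reflections gives $Q=I+EZE^T$, where

$$Z=\frac2{|h|^2}\begin{pmatrix}-a^2|z|^2&-a\\ a+2a^2z^TAx&-a^2\end{pmatrix},\qquad \det Z=\frac{4a^2}{|h|^2}.$$

With $G=wA(I+wA)^{-1}$ and $\Gamma=E^TGE$, the determinant ratio is $\det(I_2+Z\Gamma)$.

For bounded $M$, the quantities $x^TMx-\tau(M)$, $\xi^TM\xi-\tau(M)$ and $\xi^TMx$ have mean zero and variance $O(1/n)$. Put $g=\tau(G)=(1-H)/2$ and $D_0=D_a(2c,0)$. Up to errors that vanish in probability,

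$$|z|^2=\nu,\qquad z^TAx=c,\qquad \Gamma=\begin{pmatrix}g&q/2\\c-p/2&\nu g\end{pmatrix}.$$

These values give $|h|^2=D_0$ and

$$D_0\det(I_2+Z\Gamma)=1+a^2\nu+a(p+q)-4a^2\nu g(1-g)+a^2pq.$$

This equals $D_a(p,q)$, because $4g(1-g)=pq$.

If $\sigma>0$, both $D_0$ and $D_a(p,q)$ are comparable to $1+a^2$, so the substitution is uniform in $a$. For a constant gain in $(0,1)$, both are at least $(1-a)^2$. Finally, the exact ratio and its reciprocal are bounded in terms of $w$, since $Q-I$ has rank at most two and norm at most two. Convergence in probability therefore gives convergence in $L^1$. □

**Lemma 3.2.** *Let $\Phi_a=\log\big(D_a(p,q)/D_a(2c,0)\big)-\gamma pq/8$. Uniformly for $|w|\le w_0<1$ and for $s<s'$ in a window of bounded length,*

$$U(w,s')-U(w,s)=\frac1n\sum_{ns\le t<ns'}\Phi_{a_t}(w;\mu_t)+o(1)$$

*in probability. Also, $p$, $q$ and $c$ change by $O(s'-s)+o(1)$.*

*Proof.* Lemma 3.1 accounts for the observations. Between them, Itô's formula and (3) give $U$ the drift

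$$-\tfrac\gamma2g+\tfrac\gamma2g^2+O(1/n)=-\tfrac\gamma8pq+O(1/n).$$

Its martingale part has quadratic variation $O(n^{-2})$ per unit time. The statistics $p,q,c$ likewise have bounded drift and vanishing martingale parts. Each observation changes them by $O(1/n)$, by the rank bound. The integral of the drift may therefore be replaced by the sum. All terms are uniformly Lipschitz in $w$, so a finite net gives uniformity in $w$. □

## 4 Tracking error of updates

For a constant gain, the limit equation conserves an energy along its characteristics. Only one value of that energy is compatible with an infinite past, and it determines the error.

**Theorem 4.1.** *Fix $\gamma>0$, $\sigma\ge0$ and a gain $0<a<1$. Let $n\to\infty$ and $t/n\to\infty$. For arbitrary initial estimates,*

$$\tfrac1n\|\hat R_t-R_t\|_F^2\longrightarrow2-2c_a\qquad\text{in probability}.$$

*Moreover, $\mu_t$ converges weakly in probability to the unique symmetric measure $\mu_*$ satisfying*

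$$D_a(p,q)=(1+a^2\nu+2ac_a)\,e^{\gamma pq/8}\qquad(-1<w<1). \tag{7}$$

*Proof.* Shift time so that instance $t$ is the origin. By Lemma 3.2, the measure-valued paths are tight. Every limit is a continuous path, defined for all real $s$, that solves

$$\partial_sU=\mathcal H(p,q)-\mathcal H(2c,0),\qquad \mathcal H=\log D-\gamma pq/8,\qquad D=D_a. \tag{8}$$

It suffices to show that each such path is constantly equal to $\mu_*$.

*Characteristics.* The $w$-derivatives of the right side of (8) are jointly continuous, so $p$ is $C^1$ in $(w,s)$. Write $F(w,p)=\mathcal H(p,w(2-wp))$. Then

$$\partial_sp=2F_w+2F_p\,\partial_wp.$$

Follow the curves $dw/ds=-2F_p$ backwards, and let a dot denote the derivative in backward time. With $\Lambda=a^2\sigma^2/D+\gamma/8$, we obtain

$$\dot w=\frac{2a(1-w^2)}D-4\Lambda wH,\qquad \dot p=-4H\mathcal H_q,\qquad \dot q=4H\mathcal H_p. \tag{9}$$

Thus $\mathcal H$ is conserved. For $\delta=p-q$,

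$$\dot H=-\frac{2a\delta}D,\qquad \dot\delta=4H\Big(\Lambda(p+q)-\frac{2a}D\Big). \tag{10}$$

Start at $w=0$ at any time $s_0$, and write $c=c(s_0)$ and $D_0=1+a^2\nu+2ac$. At $w=0$ the velocity $\dot w$ is positive. For $w\ge0$ it is at most $2a(1-w^2)/(1-a)^2$. The curve therefore stays in $[0,1)$ for all backward time, and along it

$$0<H<\infty. \tag{11}$$

Put $\rho=pq=1-H^2$. Conservation of $\mathcal H$ says that $D=D_0e^{\gamma\rho/8}$, or equivalently

$$p+q=N(\rho):=\frac{D_0e^{\gamma\rho/8}-1-a^2\nu+a^2\sigma^2\rho}{a}. \tag{12}$$

Consequently $\delta^2=N(\rho)^2-4\rho$. Consider the strictly convex function

$$\psi(r)=N(r^2)-2r=2e^{\gamma r^2/8}\big(c-c(a,r)\big).$$

The curve starts with $H=1$ and $\delta=2c$. Note that $c_a>0$, since $c(a,r)=r+O(r^2)$.

*The case $c>c_a$.* Here $\psi\ge\varepsilon>0$ on $[0,1]$. Hence $\delta\ge\varepsilon$ as long as $0<H\le1$. Since $D$ is bounded in this range, (10) drives $H$ to zero in finite time. This contradicts (11).

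*The case $c<c_a$.* We first show that the curve reaches the region $H>1$, $\delta<0$. If $c\le0$, this happens immediately, by (10).

If $c>0$, convexity shows that $\psi$ has a first zero $r_1\in(0,1)$, with $\psi'(r_1)<0$. The part of (12) with $0\le\rho\le r_1^2$ is a compact arc from $(2c,0)$ through $(r_1,r_1)$ to $(0,2c)$, and the curve enters it. This arc contains no rest point. Indeed, $\dot H\ne0$ off the diagonal, while on the diagonal

$$\dot\delta=4aH\psi'(r_1)/D<0.$$

The curve therefore traverses the arc in finite time and enters the stated region.

In that region $|\delta|\ge2\sqrt{H^2-1}$. So $\delta$ stays negative and

$$\dot H\ge\frac{4a}{D_0}\sqrt{H^2-1}\;e^{\gamma(H^2-1)/8}.$$

Then $H$ becomes infinite in finite time, again contradicting (11).

*Identification of the measure.* We have shown that $c(s)=c_a$ for every $s$. By (9), a backward characteristic from any $w\in(-1,0)$ reaches zero. Conservation of $\mathcal H$ gives (7) for these $w$, and analyticity gives it on $(-1,1)$.

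At $w=0$, equation (7) forces $p=2c_a$, and $F_p=a/D\ne0$ there. The implicit function theorem determines $p$ near zero, and hence determines the measure. Existence follows from tightness. □

## 5 Stability of updates

The maximizer in (1) also maximizes the strictly concave function $\log D_a(r,r)-\gamma r^2/8$. Its derivative at $r=1$ is positive exactly when (2) holds. In that case the limiting error splits into a noise term and a lag term:

$$2-2c_a=a\sigma^2+\frac{(1+a)^2}{a}\big(1-e^{-\gamma/8}\big). \tag{13}$$

The same condition governs the largest angles.

**Theorem 5.1.** *Let $0<a<1$. If (2) holds, then $\pi$ is outside the support of $\mu_*$. If the reverse strict inequality holds, then $\pi$ is in the support, and $\Theta_t\to\pi$ in probability as $n\to\infty$ and $t/n\to\infty$.*

*Proof.* Use $N$ and $\psi$ with $c=c_a$, so that (7) reads $p+q=N(1-H^2)$.

Under the reverse inequality, $r=1$ is not a maximizer, so $N(1)>2$. If $\pi$ were outside the support, then $H\to0$ and $p,q\to1$ as $w\uparrow1$. This would give $N(1)=2$, a contradiction. The claim about $\Theta_t$ follows from Theorem 4.1.

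Under (2), we have $N(1)=2$ and $0<N'(1)<1$. The function $N$ is increasing and $N(-\infty)<-2$. Since $p+q\ge-2$, the function $H$ is bounded, so $\mu_*$ has no atom at $\pi$. By (6), $p+q\to2$ as $w\uparrow1$, and therefore $H\to0$.

Write $N(1-H^2)=2-H^2M(H^2)$, where $M$ is entire and $M(0)=N'(1)$. Put $\zeta=(1-w)/(1+w)$ and $k=H/\zeta$. The equation becomes

$$(1-\zeta^2)\,k^2M(\zeta^2k^2)=4(k-1).$$

As $\zeta\downarrow0$, the value $k$ tends to a root of $M(0)k^2=4(k-1)$. Both roots are simple, because $0<M(0)<1$. Hence $k$ is a real analytic function of $\zeta^2$ near zero.

It follows that $H(w)=\int\frac{1-we^{i\theta}}{1+we^{i\theta}}\,d\mu_*$ continues analytically through $w=1$ and is purely imaginary on the nearby unit circle. Its real part is the Poisson integral of $\mu_*$ rotated by $\pi$. So $\mu_*$ vanishes near $\pi$. □

A gap in the limiting measure does not by itself exclude a single angle reaching $\pi$. To control individual angles, assume $\Theta<\pi$ and define

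$$K=(A-I)(A+I)^{-1},\qquad S=-K^2,\qquad m=\tau(S),\qquad \ell=\tau(S^2).$$

The matrix $K$ is skew-symmetric, and $S$ has eigenvalues $\tan^2(\theta/2)$.

**Lemma 5.2.** *Let $u=(I-K)z$, $v=(I+K)x$ and $W=uv^T-vu^T$. Whenever the transform $K^+$ of $QA$ exists, $K^+=K+\tilde bW$ for a real $\tilde b$. If $1+az^Tv\ne0$, it exists and $\tilde b=a/(1+az^Tv)$.*

*Proof.* Put $f=Ax$. For all but finitely many $a$, the transform of $Q$ is

$$C=\lambda(zf^T-fz^T),\qquad \lambda=\frac a{1+az^Tf}.$$

From $I+QA=2(I-C)^{-1}(I+CK)(I-K)^{-1}$ we get

$$K^+-K=(I-K)(I+CK)^{-1}C(I+K).$$

Now use $CKC=\lambda(f^TKz)C$ and $(I-K)f=v$. The exceptional gains follow by continuity. □

Let $\chi=u^TKv$ and $\omega=|u|^2|v|^2-(u^Tv)^2$. Since $W^3=-\omega W$ and $WKW=-\chi W$, an observation produces the increments

$$n\,\Delta m=4\tilde b\chi+2\tilde b^2\omega, \tag{14}$$

$$\begin{aligned}n\,\Delta\ell={}&-8\tilde b\,u^TK^3v+4\tilde b^2\big(|v|^2u^TSu+|u|^2v^TSv-2(u^Tv)\,u^TSv\big)\\&+4\tilde b^2\chi^2+8\tilde b^3\omega\chi+2\tilde b^4\omega^2.\end{aligned} \tag{15}$$

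Given $A$, the forms appearing here have the following means.

| Form | Mean | Degree in $K$ |
|---|---|---|
| $z^Tv$ | $1$ | 1 |
| $u^Tu,\ v^Tv,\ u^Tv$ | $\nu(1+m),\ 1+m,\ 1-m$ | 2 |
| $\chi$ | $-2m$ | 3 |
| $u^TSu,\ v^TSv,\ u^TSv$ | $\nu(m+\ell),\ m+\ell,\ m-\ell$ | 4 |
| $u^TK^3v$ | $2\ell$ | 5 |

Between observations, (3) gives

$$dK=-\tfrac12(I-K)\,dB\,(I+K)+\tfrac\gamma{4n}K(I+S)\,ds.$$

By Itô's formula, $m$ and $\ell$ have the respective drifts

$$\frac\gamma4(1+m)^2+O\Big(\frac{1+\ell}n\Big),\qquad \gamma(1+m)(m+\ell)+O\Big(\frac{1+\tau(S^3)}n\Big). \tag{16}$$

Their quadratic variations grow at rate $O\big((1+\tau(S^5))/n^2\big)$.

**Theorem 5.3.** *Suppose that $0<a<1$ satisfies (2) and that $\hat R_0=R_0$. There is $\kappa>0$ such that, with probability tending to one,*

$$\Theta\le\pi-\kappa n^{-1/4}$$

*throughout the first $\exp(n^{1/30})$ steps. Such a gain exists whenever $\gamma(1+\sigma^2)<2$.*

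*Proof.* Set

$$b=\frac a{1+a},\qquad \alpha=4b(1-b),\qquad \beta=\frac\gamma4+2\sigma^2b^2.$$

Condition (2) says that $\alpha>2\beta$. Since $\alpha-2\beta=4b-4\nu b^2-\gamma/2$, its supremum over $0<b<1/2$ is $1/\nu-\gamma/2$. This proves the last assertion. For $\sigma>0$ the supremum is attained at $a=1/(1+2\sigma^2)$.

Stop the process when it leaves the region $m\le1$, $\ell\le2\ell_0$, where the constant $\ell_0$ is chosen below. In this region $\|K^j\|_F=O(n^{j/4})$ for $j\ge2$.

Apply the Hanson–Wright inequality [10], writing $x$ as a normalized Gaussian vector. Except with probability $\exp(-\Omega(n^{1/20}))$, each form of degree $j$ in the table differs from its mean by

$$O\big(n^{\max(j,2)/4-1+1/20}\big).$$

Stop also at the first exception, discarding that increment. Before stopping, $\tilde b=b+O(n^{-0.45})$ and both $\Delta m$ and $\Delta\ell$ are $O(n^{-0.7})$.

The forms of degree four and five enter (15) linearly. Their coefficients are within $O(n^{-0.45})$ of values determined by $A$, and the forms themselves are $O(n^{0.3})$. So the conditional means of (14) and (15) are obtained, up to $o(1)$, by substituting $b$ and the tabulated means. Adding (16) gives the total drifts

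$$f_m=-2\alpha m+\beta(1+m)^2,\qquad f_\ell=-4\big(\alpha-\beta(1+m)\big)\ell+P(m),$$

where $P$ is a polynomial that does not depend on $\ell_0$.

The continuous martingale parts have quadratic variation $O(n^{-1/2})$ per unit time. Use their exponential tail bound, together with Azuma's inequality for the jumps. On a unit interval, all martingale parts oscillate by at most $n^{-1/10}$, except with probability $\exp(-\Omega(n^{1/5}))$.

Take a union bound over the horizon. With probability tending to one, no exception occurs. Moreover, on every interval of length at most one before stopping, the increments of $m$ and $\ell$ are $\int f_m\,ds+o(1)$ and $\int f_\ell\,ds+o(1)$.

Because $\alpha>2\beta$, the drift $f_m$ is uniformly negative on a strip $1-\varepsilon\le m\le1$. For large $\ell_0$, we also have $f_\ell\le-1$ whenever $m\le1$ and $\ell\ge\ell_0$. Neither strip can be crossed upwards, so the process does not stop. Hence $\tan^4(\Theta/2)\le n\ell\le2\ell_0n$ throughout. □

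## 6 Optimality of updates

Assume from now on that $\sigma>0$. Maximizing (1) over $a>0$ gives

$$c_*=\max_{0\le r\le1}\Big\{re_r-\sqrt{(1-e_r)\big(\nu(1-e_r)+\sigma^2r^2e_r\big)}\Big\}.$$

The maximizing $r$ is positive, and the corresponding gain satisfies

$$a_*^2=\frac{1-e_r}{\nu(1-e_r)+\sigma^2r^2e_r}<1.$$

So Theorem 4.1 applies to it. As $\sigma\to0$, the best gain tends to one, and for $\gamma\le2$ the best error tends to $4(1-e^{-\gamma/8})$. The next result covers every step-size rule, including constant $\eta$.

**Theorem 6.1.** *Let $\sigma>0$ and $\varepsilon>0$. There is $T<\infty$ such that, for every plane tracker and every start, the following hold with probability tending to one.*

*(a) The error exceeds $2-2c_*-\varepsilon$ at some time $s\le T$.*

*(b) If $\gamma(1+\sigma^2)>2$, then $\Theta(s)>\pi-\varepsilon$ at some time $s\le T$.*

*Proof.* (a) Suppose that $c\ge c_*+\varepsilon/2$ throughout. The function

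$$e^{\Phi_a}=e^{-\gamma pq/8}\,\frac{D_a(p,q)}{D_a(2c,0)}$$

is continuous in $(a,p,q,c)$, including at $a=\infty$. Consider the compact set

$$a\in\mathbb R\cup\{\infty\},\qquad p=q=r,\qquad c_*+\varepsilon/2\le c\le r\le1.$$

The function is below one on this set. For $a>0$, this follows from $e_rD_a(r,r)=1+a^2\nu+2a\,c(a,r)$ and $c(a,r)<c$. For the other gains, the ratio of the two $D_a$ terms is at most one and $e_r<1$. Thus $\Phi_a\le-\kappa<0$ on a neighborhood of the set.

Use the Lyapunov function

$$V(A)=\max_{0\le w\le w_0}\Big[U(w)-\tfrac12\log(1+w^2)\Big]\in\big[0,\tfrac12\log2\big].$$

The maximizer is not zero, since $U'(0)=c>0$. At an interior maximizer, $p=q=2w/(1+w^2)$, and this value is at least $c$ by (6). If the maximizer is $w_0$, then

$$0<H\le\frac{1-w_0^2}{1+w_0^2},$$

so $p,q=1+O(1-w_0)$. For $w_0$ close to one, both cases lie well inside the neighborhood.

Divide time into blocks of a small fixed length $h_0$. In each block, use the $w$ that is maximizing at its end. By Lemma 3.2, $(p,q,c)$ stays in the neighborhood during that block. Hence

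$$V(\text{end})-V(\text{start})\le U(w,\text{end})-U(w,\text{start})\le-\kappa h_0+o(1).$$

Since $V$ is bounded, this can continue for only boundedly many blocks.

(b) While $\Theta\le\pi-\varepsilon$, the matrix $K$ is bounded. All tabulated forms are then within $o(1)$ of their means, simultaneously for $Tn$ steps, with high probability. The resulting value of $\omega$ is

$$4m+\sigma^2(1+m)^2\ge\max(4\nu m,\sigma^2).$$

Minimizing (14) over $\tilde b$ gives

$$n\,\Delta m\ge-\frac{2\chi^2}\omega\ge-\frac{2m}\nu-o(1).$$

Add (16) and use $4m\le(1+m)^2$. Up to a vanishing error, $m$ grows at rate at least $(\gamma-2/\nu)/4>0$. It therefore exceeds $\cot^2(\varepsilon/2)$ in bounded time. □

Finally, consider estimators with unlimited memory and computation.

**Theorem 6.2.** *Let $\sigma>0$, and let $\hat R_t\in SO(n)$ be any function of $R_0$ and the observations through instance $t$. Let $n\to\infty$ and $t/n\to\infty$.*

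*(a) The error satisfies*

$$\liminf\ \tfrac1n\mathbb E\|\hat R_t-R_t\|_F^2\ge2-2\big(1+\sigma\sqrt{\gamma/2}\big)^{-1/2}.$$

*For fixed $\sigma$, the ratio of this bound to $2-2c_*$ tends to one as $\gamma\to0$.*

*(b) There is an absolute constant $C$ such that, if $\sigma\ge1$ and $\gamma\sigma^2\ge C$, then $\mathbb P(\Theta_t\le\pi-\varepsilon)$ does not tend to one for any $\varepsilon>0$.*

*Proof.* (a) Give $SO(n)$ the Frobenius metric and put $d=n(n-1)/2$. The target has generator $(\gamma/n)\Delta$. Let $\mathcal I=\mathbb E\int|\nabla\log\varpi|^2\varpi$, where $\varpi$ is its posterior density.

An observation adds $d/\sigma^2$ to $\mathcal I$, because its likelihood score has conditional mean zero and that second moment. Between observations, Bochner's identity and nonnegative Ricci curvature [3] give

$$\frac{d\mathcal I}{ds}\le-\frac{2\gamma}n\,\mathbb E\int\|\operatorname{Hess}\log\varpi\|^2\varpi\le-\frac{2\gamma}{nd}\,\mathcal I^2.$$

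So in each step $j=\mathcal I/(nd)$ moves to at most

$$\Big(\frac1j+\frac{2\gamma}n\Big)^{-1}+\frac1{n\sigma^2}.$$

Iterating this increasing map, even from $j=\infty$, gives $j\le1/(\sigma\sqrt{2\gamma})+o(1)$ when $t/n\to\infty$.

For $f(R)=\operatorname{tr}(R^T\hat R_t)$, we have $\Delta f=-\frac{n-1}2f$ and $|\nabla f|^2\le n(1-c^2)$. Put $\bar c=\mathbb Ec$. Integration by parts and Cauchy–Schwarz give

$$d^2\bar c^2\le\mathcal I\,n(1-\bar c^2).$$

Hence $\bar c^2\le2j/(1+2j)+o(1)$, which is the bound.

As $\gamma\to0$, the bound is asymptotic to $\sigma\sqrt{\gamma/2}$. So is (13) at the gain $a=\sqrt{\gamma/8}/\sigma$, which satisfies (2) for small $\gamma$. The value $2-2c_*$ lies between the two.

(b) Let $T=\delta\sigma^2$, for a small absolute constant $\delta$. Let $\theta(s)$ be zero until time $t/n-T$ and then increase linearly to $\pi$ at time $t/n$. For an independent uniform orthonormal pair $F=[f_1,f_2]$, put

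$$J=f_1f_2^T-f_2f_1^T,\qquad g(s)=e^{\theta(s)J}.$$

Let $\mathsf P$ be the joint law of the target path and the data. Let $\mathsf P_F$ be the law after replacing the path $R$ by $Rg$ while keeping the data.

Given the inputs, this change is a deterministic shift of the Gaussian coordinates $(B,\xi)$, after conjugating $dB$ by $g$. Its likelihood ratios $L_F$ therefore satisfy

$$\log\mathbb E[L_FL_{F'}\mid x]=\frac{n\pi^2}{2\gamma T}\langle J,J'\rangle+\frac n{\sigma^2}\sum_k\big\langle(g_k^T-I)x_k,\ (g_k'^T-I)x_k\big\rangle, \tag{17}$$

where $g_k=g(k/n)$.

Expand $g-I=J\sin\theta+J^2(1-\cos\theta)$. The last sum becomes four terms, each bounded by $\|F'^TXF\|_F\,\|F^TF'\|_F$. Here $X$ is one of three sums $\sum_k\lambda_kx_kx_k^T$ over the window, with deterministic weights $|\lambda_k|\le4$.

We have $\mathbb E\|XF\|_F^2=O(T+T^2)$.  Call $(x,F)$ *good* if all three norms are at most $C_1(\sqrt T+T)$. Choose the absolute constant $C_1$ so that this event has probability at least $1/2$.

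Let $\Pi$ project onto the span of the columns of $F$ and of the three matrices $XF$. Its rank is at most eight. For good $(x,F)$, expression (17) is at most

$$C_2\,n\Big(\frac1{\gamma T}+\frac{\sqrt T+T}{\sigma^2}\Big)\|\Pi F'\|_F^2\le\frac n8\|\Pi F'\|_F^2.$$

For the last inequality, use $\sigma\ge1$, take $\delta$ small, and then take $C$ large.

For a uniform unit vector $f$, the moments of $n|\Pi f|^2$ are bounded by those of a chi-squared variable with eight degrees of freedom. With Cauchy–Schwarz, this gives $\mathbb E_{F'}\exp(n\|\Pi F'\|_F^2/8)\le16$. Thus the measure

$$\mathsf Q=\mathbb E_F[\mathbf 1_{\rm good}\,\mathsf P_F]$$

has mass at least $1/2$, and $\mathsf Q(\mathcal A)\le4\sqrt{\mathsf P(\mathcal A)}$ for every event $\mathcal A$.

Suppose that $\mathsf P(\Theta_t>\pi-\varepsilon)\to0$. Then the same holds for $\mathsf Q$. But the modified error matrix is $\tilde A=(I-2FF^T)A$, where the original error $A$ is independent of $F$ and has bounded $K$ with high probability. The vector $u=(I-K)f_1$ satisfies $|u|\ge1$ and

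$$(\tilde A+I)u=-2f_2\,(f_2^TKf_1)\longrightarrow0$$

in probability. So the largest angle of $\tilde A$ tends to $\pi$, and $\mathsf Q(\Theta_t>\pi-\varepsilon)\ge1/2-o(1)$. This is a contradiction. □

## 7 Conclusion

For isotropic Brownian drift, uniform inputs and Gaussian noise, this paper computed the high-dimensional error and error spectrum of constant-gain rank-two updates. With positive noise, it also found the best sustainable error and the exact lock threshold over all step-size rules.

Three questions remain open. The first is the exact error and threshold of the unrestricted Bayes filter at fixed drift. The second is convergence for constant $\eta$, whose effective gain varies with the residual; Theorem 6.1 covers that rule, but Theorem 4.1 does not. The third is the effect of anisotropic inputs.
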